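# A SHORT PROOF OF THE OPTIMAL RATE FOR ESTIMATING THE HURST PARAMETER FROM DISCRETE NOISY DATA

Claude

*Autonomous unpublished manuscript*

Gloter and Hoffmann showed that $n^{-1/(4H+2)}$ is the min-max rate for estimating the Hurst parameter $H>1/2$ of a fractional Brownian motion from $n$ noisy observations on $[0,1]$. We give a short, self-contained proof that keeps their estimator and their non-Gaussian, signal-dependent noise. The lower bound follows from a trigonometric expansion whose basis does not depend on $H$, and the upper bound from a single moment inequality.

We also show that their upper bound, when stated without the assumptions of the lower bound, needs a condition on the dependence between signal and noise.

**1. Introduction.**

1.1. *Motivation.* The Hurst parameter of a fractional Brownian motion is read from its small scales, and measurement error hides those scales. Gloter and Hoffmann [5] determined the resulting loss of accuracy. The hard part of their work is the lower bound: the data are a mixture, over the unobserved path, of non-Gaussian laws, and there is no usable likelihood. Our purpose is to prove their result by elementary means.

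1.2. *Statistical model.* Let $X=\sigma W^H$ be the centered continuous Gaussian process on $[0,1]$ with $X_0=0$ and
$$\mathbb E[(X_t-X_s)^2]=\gamma(|t-s|),\qquad \gamma(t)=\sigma^2\kappa(H)\,t^{2H}.$$
We call $\gamma$ its variogram. The normalization in [5] is $\kappa(H)=\pi/(H\Gamma(2H)\sin\pi H)$, and we only use that $\kappa$ is smooth and positive. With $t_i=i/n$, the data are
$$Y_i=X_{t_i}+a(X_{t_i})\,\xi_i,\qquad i=0,\dots,n. \tag{1}$$
The function $a$ is unknown, and the law of the noise $(\xi_i)$ may depend on $n$.

1.3. *Results.* Under the two assumptions of [5], we prove that
$$v_n(H)=n^{-1/(4H+2)}$$
is the optimal rate for $H$ and that the estimator of [5] attains it. We also prove the companion lower bound for $\sigma$.

One statement has to be corrected. In [5] the upper bound is asserted under the first assumption alone, which allows the noise to be correlated with the future of $X$. In that generality it is false, for every estimator (Theorem 4). We prove it under a mild extra condition. That condition follows from the two assumptions together, so the optimality theorem is unchanged.

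**2. Main results.**

2.1. *Methodology.* Write $\mathbb P^n_{H,\sigma}$ for the joint law of signal and noise, and let
$$\mathcal D=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(\tfrac12,1)\times(0,\infty).$$
Estimators $\widehat H_n$ *achieve* the rate $v_n$ over $\mathcal D$ if
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{(H,\sigma)\in\mathcal D}\mathbb P^n_{H,\sigma}\big[|\widehat H_n-H|>Mv_n(H)\big]=0.$$
We call $v_n$ a *lower rate* if, for some $c>0$,
$$\liminf_{n\to\infty}\inf_{\widehat H}\sup_{(H,\sigma)\in\mathcal D}\mathbb P^n_{H,\sigma}\big[|\widehat H-H|\ge cv_n(H)\big]>0,$$
where $\widehat H$ ranges over measurable functions of the data. Lower rates for $\sigma$ are defined in the same way.

Below, $C$ denotes a constant depending only on $\mathcal D$, the function $a$, the wavelet of Section 3 and the bounds in the assumptions. We take $n$ large throughout and drop the indices of $\mathbb P$ and $\mathbb E$ when they are clear.

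2.2. *The strategy.* At frequency $k$, the signal has variance of order $k^{-2H-1}$ and the noise has variance of order $1/n$. The two meet at $m=n^{1/(2H+1)}$, and $v_n(H)=m^{-1/2}$. The estimator locates this frequency and compares the energy of the signal at two neighboring scales. The lower bound treats the frequencies below $m$ as observed without error, and shows that a small change in those above $m$ is lost in the noise.

2.3. *Statement of the results.*

ASSUMPTION A. (i) The function $a$ is $\mathcal C^1$, and $a$ and $a'$ are bounded.

(ii) There is a filtration $(\mathcal F^n_t)$ to which $X$ is adapted and for which $\xi_i$ is $\mathcal F^n_{t_{i+1}}$-measurable, with
$$\mathbb E[\xi_i\mid\mathcal F^n_{t_i}]=0,\qquad \mathbb E[\xi_i^2\mid\mathcal F^n_{t_i}]=1,\qquad \sup_{\mathcal D}\sup_{i,n}\mathbb E[\xi_i^4]<\infty .$$

ASSUMPTION B. (i) $\inf_x a(x)>0$.

(ii) Given $X$, the $\xi_i$ are independent with fixed positive $\mathcal C^1$ densities $p_{i,n}$, and
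$$\sup_{i,n}\int(1+u^2)\,\frac{p_{i,n}'(u)^2}{p_{i,n}(u)}\,du<\infty .$$

ASSUMPTION C. For $i\ne l$, $\mathbb E[\xi_i\xi_l\mid X]=0$.

Assumption A is that of [5]. Assumption B is weaker than its counterpart there, which also imposes conditions on tails and second derivatives. Under A, Assumption C holds as soon as B holds or $X$ is $\mathcal F^n_0$-measurable.

THEOREM 1. *Under Assumptions* A *and* C*, and in particular under* A *and* B*, the estimator* (3) *achieves the rate $v_n(H)$ over $\mathcal D$.*

THEOREM 2. *Under Assumptions* A *and* B*, $v_n(H)$ is a lower rate for $H$ over every $\mathcal D$ with nonempty interior.*

THEOREM 3. *In the setting of Theorem* 2*, $v_n(H)\log n$ is a lower rate for $\sigma$.*

The last result explains why Assumption C appears. It plays no part in the proofs of the first three.

THEOREM 4. *Suppose that $\mathcal D$ has nonempty interior and $H_+>3/4$. There is a model satisfying Assumption* A*, with $a\equiv1$ and standard Gaussian $\xi_i$, in which no estimator achieves the rate $v_n(H)$ over $\mathcal D$.*

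2.4. *Discussion.*

2.4.1. *About Theorem* 1. The estimator is that of [5], whose thresholding rule comes from Gayraud and Tribouley [4]. The error terms in Section 4 also follow [5]. What changes is that we compare the empirical energies with their deterministic targets, in one inequality valid at all levels. This confines the selected level to two deterministic values, and the analysis of the selection rule takes a few lines.

Assumption C is used once, for the cross term between signal and noise. In [5], Section 4.3, this term is called $r^{(5)}_{j,n}$ and is handled by conditional centering of the noise. Centering given the past does not suffice, since a wavelet coefficient of $X$ also depends on later times.

2.4.2. *About Theorems* 2 *and* 3. We keep from [5] the two hypotheses to be tested, and the idea of changing the measure at low frequencies while coupling the high ones. There it is carried out in the wavelet expansion of Meyer, Sellan and Taqqu, whose basis moves with $H$. This requires a change of basis, a transformation of the probability space and Toeplitz matrix approximations, with details in a separate report. Szymanski [9] and Chong et al. [3] extend that technique to $H\le1/2$ and to rough volatility.

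We use instead the expansion of Iglói [6], derived from the Fourier series of the variogram as in Picard [8] and Ndaoud [7]. Its coefficients are independent and its basis is fixed, so the comparison reduces to two numerical series. Passing through an intermediate process, to combine a change of measure with a coupling, is also the principle of the shifted composition method of Altschuler and Chewi [1].

2.4.3. *The Gaussian case.* For Gaussian noise of constant level, Szymanski and Takabatake [10] prove local asymptotic normality and obtain sharp constants. Chigansky and Kleptsyna [2] do so in a related continuous-time model. These results are finer than a rate, but they do not cover the noise of Assumption B.

2.5. *Organization of the paper.* Section 3 defines the estimator, Section 4 proves the moment inequality and Section 5 deduces Theorem 1. Section 6, which can be read independently, proves the lower bounds. Section 7 contains the counterexample.

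**3. Construction of an estimator.** Fix a wavelet $\psi$ with $\int\psi^2=1$, two vanishing moments and support in $[0,S]$, where $S\geq2$ is an integer. Set
$$\psi_{j,k}(t)=2^{j/2}\psi(2^jt-k),\qquad \underline J=\lfloor\log_2(S-1)\rfloor+2,\qquad J_n=\lfloor\tfrac12\log_2n\rfloor .$$
We consider levels $\underline J\le j\le J_n+1$ and locations $0\le k<2^{j-1}$, so that $\psi_{j,k}$ is supported in $[0,1]$. Omitting $j$ from the notation, put
$$w_{k,i}=\int_{t_i}^{t_{i+1}}\psi_{j,k}(t)\,dt,\qquad i_k=\lfloor nk2^{-j}\rfloor .$$
Let $\widehat a_k^2$ be the empirical variance (mean of the squares minus square of the mean) of the $Y_l$ with $i_k<l\le i_k+\lfloor\sqrt n\rfloor$. The empirical energy at level $j$ is
$$\widehat Q_j=\sum_k\Big[\Big(\sum_iw_{k,i}Y_i\Big)^2-\widehat a_k^2\sum_iw_{k,i}^2\Big]. \tag{2}$$
With the thresholds $\tau_j=2^j/n$, define
$$J^\star=\max\{\underline J\le j\le J_n:\widehat Q_j\ge\tau_j\},\qquad \widehat H_n=-\frac12\log_2\frac{\widehat Q_{J^\star+1}}{\widehat Q_{J^\star}} . \tag{3}$$
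Take $J^\star=\underline J$ if the set is empty, and $\widehat H_n=0$ if the logarithm is undefined. For dyadic $n$, this is the estimator (9)–(11) of [5].

**4. The behavior of the energy levels.** Let $d_k=\int\psi_{j,k}(t)X_t\,dt$ and $\rho=2^{-j(H+1/2)}$. Since $\int\psi=0$,
$$\operatorname{Cov}(d_k,d_{k'})=\rho^2\Lambda(k-k'),\qquad \Lambda(k)=-\frac12\iint\psi(s)\psi(t)\,\gamma(|k+t-s|)\,ds\,dt .$$
The two vanishing moments annihilate cubic polynomials in $t-s$. Taylor's formula therefore gives the classical bound $|\Lambda(k)|\le C(1+|k|)^{2H-4}$ (see [11]).

By the spectral representation of $X$, $\Lambda(0)$ is a positive multiple of $\int|\widehat\psi(\omega)|^2|\omega|^{-2H-1}d\omega$. It is continuous in $(H,\sigma)$, hence bounded away from $0$ and $\infty$ on $\mathcal D$. The expected energy of the signal is
$$q_j:=\sum_k\mathbb E[d_k^2]=\tfrac12\Lambda(0)\,2^{-2jH}.$$

PROPOSITION 1. *Under Assumptions* A *and* C*, for $\underline J\le j\le J_n+1$,*
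$$\mathbb E|\widehat Q_j-q_j|\le C\,2^{-j/2}(q_j+\tau_j).$$

PROOF. Write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and put $a_i=a(X_{t_i})$ and $\eta_i=a_i\xi_i$. The $\eta_i$ are martingale differences with bounded conditional variances $a_i^2$ and bounded fourth moments. By the Cauchy–Schwarz inequality, $\sum_iw_{k,i}^2\le1/n$. For each $i$, at most $S+1$ of the $w_{k,i}$ are nonzero.

We have $\sum_iw_{k,i}Y_i=d_k+b_k+e_k$, where
$$b_k=\sum_i\int_{t_i}^{t_{i+1}}\psi_{j,k}(t)(X_{t_i}-X_t)\,dt,\qquad e_k=\sum_iw_{k,i}\eta_i .$$
Since $H>1/2$,
$$\|d_k\|_4\le C\rho,\qquad \|b_k\|_2\le C2^{-j/2}n^{-1/2},\qquad \|e_k\|_2\le Cn^{-1/2}. \tag{4}$$
Expanding (2) gives $\widehat Q_j-q_j=T_1+\dots+T_5$, with the terms below. It suffices to bound each of them in $L^1$ by $C2^{j/2}(\rho^2+1/n)$.

*The signal:* $T_1=\sum_k(d_k^2-\mathbb E[d_k^2])$. The $d_k$ are jointly Gaussian, so
$$\mathbb E[T_1^2]=2\rho^4\sum_{k,k'}\Lambda(k-k')^2\le C2^j\rho^4 .$$

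*The discretization:* $T_2=\sum_kb_k(b_k+2d_k+2e_k)$. By (4),
$$\|T_2\|_1\le C2^{j/2}n^{-1/2}(\rho+n^{-1/2}).$$

*The cross term:* $T_3=2\sum_kd_ke_k=2\sum_ig_i\xi_i$, where $g_i=a_i\sum_kw_{k,i}d_k$ is a function of $X$. By Assumption C,
$$\mathbb E[T_3^2]=4\sum_i\mathbb E[g_i^2\xi_i^2]\le C\sum_i\|g_i\|_4^2\le C\rho^2\sum_{k,i}w_{k,i}^2\le C2^j\rho^2/n .$$

*The noise:* $T_4=\sum_k\big(e_k^2-\sum_iw_{k,i}^2a_i^2\big)=\sum_i\sum_kM_{k,i}$, where
$$M_{k,i}=2w_{k,i}\eta_i\sum_{l<i}w_{k,l}\eta_l+w_{k,i}^2(\eta_i^2-a_i^2).$$
The sums $\sum_kM_{k,i}$ are martingale differences in $i$. Each has at most $S+1$ nonzero terms, and $\mathbb E[M_{k,i}^2]\le Cw_{k,i}^2/n$. Hence $\mathbb E[T_4^2]\le C2^j/n^2$.

*The noise level:* $T_5=\sum_{k,i}w_{k,i}^2(a_i^2-\widehat a_k^2)$. Let a bar denote the average over the indices $l$ that define $\widehat a_k^2$, and put $\Delta_l=X_{t_l}-X_{t_{i_k}}$, so that $\|\Delta_l\|_2\le Cn^{-1/4}$. The empirical variance is invariant under translation, which gives
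$$\widehat a_k^2-\overline{a^2}=\overline{\eta^2-a^2}+\overline{\Delta(2\eta+\Delta)}-(\overline\eta+\overline\Delta)^2 .$$
Both $\overline{\eta^2-a^2}$ and $\overline\eta$ are averages of $\lfloor\sqrt n\rfloor$ martingale differences. So the right side has $L^1$ norm at most $Cn^{-1/4}\le C2^{-j/2}$. If $w_{k,i}\ne0$, then $|t_i-t_l|\le C2^{-j}$ for all these $l$. As the function $a^2$ is Lipschitz, $\|a_i^2-\overline{a^2}\|_1\le C2^{-jH}\le C2^{-j/2}$. Therefore $\|T_5\|_1\le C2^{j/2}/n$. □

**5. Proof of Theorem 1.** When $j$ increases by one, $q_j/\tau_j$ is divided by $2^{2H+1}\in(4,8)$. Let $j_0$ be the largest integer with $q_{j_0}\ge2\tau_{j_0}$. Then $2^{j_0}$ is of order $n^{1/(2H+1)}$, uniformly over $\mathcal D$. Since $H_->1/2$, we have $\underline J\le j_0<J_n$ for large $n$. Set
$$R=\sum_{j=j_0}^{J_n+1}\frac{|\widehat Q_j-q_j|}{q_j+\tau_j}.$$
Proposition 1 gives $\mathbb E[R]\le C2^{-j_0/2}\le Cv_n(H)$.

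Suppose that $R\le1/66$. Then
$$\widehat Q_{j_0}\ge\tfrac23q_{j_0}-\tfrac13\tau_{j_0}\ge\tau_{j_0}.$$
For $j\ge j_0+2$ we have $q_j<\tau_j/2$, so $\widehat Q_j\le\frac43q_j+\frac13\tau_j<\tau_j$. Thus $J^\star\in\{j_0,j_0+1\}$.

For $j_0\le j\le j_0+2$ we have $\tau_j\le32q_j$, and hence $|\widehat Q_j/q_j-1|\le33R\le1/2$. Since $q_{j+1}/q_j=2^{-2H}$, it follows that $|\widehat H_n-H|\le CR$. By Markov's inequality,
$$\mathbb P\big[|\widehat H_n-H|>Mv_n(H)\big]\le\mathbb P[R>1/66]+\mathbb P[CR>Mv_n(H)]\le Cv_n(H_+)+C/M .\qquad\square$$

**6. Proof of Theorems 2 and 3.**

6.1. *Preliminaries.* We use the Hellinger distance, $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and its textbook properties (see, e.g., [12]). It is a metric, it dominates $\sup_A|P(A)-Q(A)|$, and it does not increase when a Markov kernel is applied to both measures. Its square is jointly convex, and subadditive over products. For centered normal laws,
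$$h^2\big(\mathcal N(0,s^2),\mathcal N(0,s^2e^{2\ell})\big)=2-2(\cosh\ell)^{-1/2}\le\ell^2/2 . \tag{5}$$

LEMMA 1. *Under Assumptions* A(i) *and* B*, the law $\nu_{i,x}$ of $x+a(x)\xi_i$ satisfies $h(\nu_{i,x},\nu_{i,x'})\le C|x-x'|$.*

PROOF. Write $p=p_{i,n}$ and $u=(y-x)/a(x)$. The square root of the density of $\nu_{i,x}$ is $f_x(y)=\sqrt{p(u)/a(x)}$, and
$$\partial_xf_x(y)=-\frac{f_x(y)}{2a(x)}\Big[a'(x)+\frac{p'(u)}{p(u)}\big(1+a'(x)u\big)\Big].$$
The assumptions bound the $L^2(dy)$ norm of this derivative by $C$. Integrate from $x$ to $x'$. □

6.2. *A synthesis of fractional Brownian motion.* Let $(Z_k)_{k\in\mathbb Z}$ be independent standard normal variables. Put $\bar k=\max(|k|,1)$ and
$$\varphi_0(t)=t,\qquad\varphi_k(t)=\sin k\pi t,\qquad\varphi_{-k}(t)=1-\cos k\pi t\qquad(k\ge1).$$
For a positive square-summable sequence $s=(s_k)_{k\in\mathbb Z}$, define
$$X^s_t=\sum_{k\in\mathbb Z}s_kZ_k\varphi_k(t),\qquad0\le t\le1 .$$
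The next statement is Iglói's expansion [6], together with the control in $H$ that we need.

PROPOSITION 2. *The process $\sigma W^H$ has the law of $X^s$, where*
$$s_k=\sigma\,\beta_k(H)\,\bar k^{-H-1/2},\qquad \sup_{k}\sup_{H_-\le H\le H_+}\big(|\log\beta_k(H)|+|\partial_H\log\beta_k(H)|\big)<\infty . \tag{6}$$

PROOF. Let $g\in\mathcal C^1[0,1]$ satisfy $g(0)=g'(0)=0$, with $g'$ absolutely continuous. Set
$$c_0(g)=\tfrac12g'(1),\qquad c_{\pm k}(g)=\frac1{(k\pi)^2}\int_0^1g''(t)\cos k\pi t\,dt\qquad(k\geq1). \tag{7}$$
The derivative of $g(t)-c_0t^2$ vanishes at $0$ and $1$. Two integrations by parts show that the $k$th cosine coefficient of this function is $-2c_k$. These coefficients are summable and $g(0)=0$, so
$$g(t)=c_0t^2+2\sum_{k\ge1}c_k(1-\cos k\pi t).$$
Equivalently, $g(|t-t'|)=\sum_{k\in\mathbb Z}c_k(\varphi_k(t)-\varphi_k(t'))^2$ on $[0,1]^2$. If all $c_k(g)$ are positive, $X^s$ with $s_k^2=c_k(g)$ therefore has variogram $g$.

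Take $g=\gamma$. Then $c_0=\sigma^2\kappa(H)H$. For $k\ge1$, a change of variable and an integration by parts give
$$c_k=\sigma^2\kappa(H)\,2H(2H-1)(2-2H)\,(k\pi)^{-2H-1}G_k(H),\qquad G_k(H)=\int_0^{k\pi}u^{2H-3}\sin u\,du .$$
The integrals over successive intervals of length $\pi$ alternate in sign and decrease strictly in size. So $G_k\ge G_2>0$, and $G_2$ is continuous in $H$. Moreover,
$$G_k+|\partial_HG_k|\le\int_0^\infty u^{2H-3}(1+2|\log u|)\min(u,1)\,du\le C .$$
This proves (6). □

6.3. *Comparison of two signals.* Let $P_s$ be the law of the data (1) when the signal is $X^s$ and the noise is as in Assumption B.

PROPOSITION 3. *Under Assumptions* A(i) *and* B*, for positive square-summable $s,s'$ and any $m\ge1$,*
$$h^2(P_s,P_{s'})\le\sum_{|k|\le m}\log^2\frac{s'_k}{s_k}+Cn\sum_{|k|>m}(s'_k-s_k)^2 .$$

PROOF. Let $s''$ agree with $s'$ for $|k|\le m$ and with $s$ for $|k|>m$.

The laws $P_s$ and $P_{s''}$ are the images, under one and the same Markov kernel, of the laws of $(s_kZ_k)_{|k|\le m}$ and $(s'_kZ_k)_{|k|\le m}$. The kernel adds the high frequencies and then the noise. By (5),
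$$h^2(P_s,P_{s''})\le\frac12\sum_{|k|\le m}\log^2\frac{s'_k}{s_k}.$$

Next, build $X^{s''}$ and $X^{s'}$ from the same $Z_k$. Given the $Z_k$, both laws of the data are product measures. Convexity, subadditivity, Lemma 1 and $|\varphi_k|\le2$ give
$$h^2(P_{s''},P_{s'})\le C\sum_{i=0}^n\mathbb E\big[(X^{s''}_{t_i}-X^{s'}_{t_i})^2\big]\le Cn\sum_{|k|>m}(s'_k-s_k)^2 .$$
The triangle inequality completes the proof. □

6.4. *Completion of the proof.* Fix $(H_0,\sigma_0)$ in the interior of $\mathcal D$ and $\delta\in(0,1)$. Put
$$m=n^{1/(2H_0+1)},\qquad\varepsilon=\delta m^{-1/2}=\delta v_n(H_0),\qquad H_1=H_0+\varepsilon,\qquad\sigma_1=\sigma_0m^\varepsilon .$$
Since $\varepsilon\log n\to0$, for large $n$ we have $(H_1,\sigma_1)\in\mathcal D$ and $v_n(H_1)\le2v_n(H_0)$.

Let $s$ and $s'$ be the sequences (6) for $(H_0,\sigma_0)$ and $(H_1,\sigma_1)$. Then
$$\Big|\log\frac{s'_k}{s_k}-\varepsilon\log\frac m{\bar k}\Big|\le C\varepsilon .$$
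For $|k|>m$, the logarithm of $s'_k/s_k$ is thus bounded above, and $|s'_k-s_k|\le C\varepsilon s_k(1+\log(|k|/m))$. Proposition 3 and comparison with integrals yield
$$\begin{aligned}
h^2(P_s,P_{s'})&\le C\varepsilon^2\sum_{|k|\le m}\Big(1+\log\frac m{\bar k}\Big)^2+Cn\varepsilon^2\sum_{k>m}k^{-2H_0-1}\Big(1+\log\frac km\Big)^2\\
&\le C\varepsilon^2\big(m+nm^{-2H_0}\big)=2C\delta^2 .
\end{aligned}$$
The constant does not depend on $\delta$, so we may fix $\delta$ such that $h(P_s,P_{s'})\le1/2$. Any two disjoint events $A_0,A_1$ determined by the data then satisfy
$$P_s(A_0^c)+P_{s'}(A_1^c)\ge1/2 . \tag{8}$$

For Theorem 2, take $A_i=\{|\widehat H-H_i|<\frac\delta3v_n(H_i)\}$. These events are disjoint because $H_1-H_0=\delta v_n(H_0)$.

For Theorem 3, take $A_i=\{|\widehat\sigma-\sigma_i|<\frac{\sigma_0\delta}9v_n(H_i)\log n\}$. These are disjoint because
$$\sigma_1-\sigma_0\ge\sigma_0\varepsilon\log m\ge\tfrac13\sigma_0\delta\,v_n(H_0)\log n .$$
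In both cases, (8) shows that one of the two error probabilities is at least $1/4$, whatever the estimator. □

**7. Proof of Theorem 4.** We correlate the noise with the future of the signal so as to imitate a change of $H$ at small scales. Fix an interior point $(H,\sigma)$ of $\mathcal D$ with $H>3/4$. Constants may now depend on this point. Put
$$m=n^{1/(2H+3/2)},\qquad\varepsilon=m^{-1/2}(\log m)^{-2},\qquad\lambda=\varepsilon\log m .$$
Then $\lambda^2m\to0$, while $\varepsilon/v_n(H)$ and $\varepsilon/v_n(H+\varepsilon)$ tend to infinity.

At every parameter other than $(H,\sigma)$, let the noise be i.i.d. standard normal and independent of $X$. We shall choose the noise at $(H,\sigma)$ so that the laws of the data under $(H,\sigma)$ and $(H+\varepsilon,\sigma)$ are at Hellinger distance $o(1)$. As in (8), any estimator then errs by at least $\varepsilon/2$ with probability at least $1/2-o(1)$ at one of the two points, which proves the theorem.

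7.1. *An intermediate variogram.* Let $\gamma_0,\gamma_1$ be the variograms at these two points. Choose a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and set
$$r(t)=(\gamma_1-\gamma_0)(t)\,\chi(mt),\qquad\gamma_*=\gamma_0+r,\qquad u=\gamma_1-\gamma_* .$$
The mean value theorem in $H$ gives $|(\gamma_1-\gamma_0)^{(p)}(t)|\le C\varepsilon(1+|\log t|)t^{2H-p}$ for $p\le3$ and $0<t\le1$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$. Since $H>3/4$,
$$\sup|r|\le C\lambda m^{-2H},\qquad\|r^{(p)}\|^2\le C\lambda^2m^{2p-4H-1}\ \ (p=1,2),\qquad\|u'''\|^2\le C\lambda^2m^{5-4H}. \tag{9}$$

We compare the coefficients (7) of $\gamma_*$ and $\gamma_1$. We have $c_0(r)=0$ and, for $k\ge1$,
$$|c_k(r)|=\Big|\int_0^1r(t)\cos k\pi t\,dt\Big|\le C\lambda m^{-2H-1}.$$
With (6), this gives $c_k(\gamma_*)/c_k(\gamma_1)=1+O(\lambda)$ for $|k|\le m$.

For $k>m$, use $c_k(u)=-(k\pi)^{-3}\int_0^1u'''(t)\sin k\pi t\,dt$. Bessel's inequality and (9) give
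$$\sum_{k>m}\Big(\frac{c_k(u)}{c_k(\gamma_1)}\Big)^2\le C\sum_{k>m}k^{4(H+\varepsilon)+2}c_k(u)^2\le Cm^{4(H+\varepsilon)-4}\|u'''\|^2\le C\lambda^2m .$$
Hence $\sum_k(c_k(\gamma_*)/c_k(\gamma_1)-1)^2\to0$. In particular, for large $n$ all $c_k(\gamma_*)$ are positive and $\gamma_*$ is a variogram.

Write $\Sigma[g]$ for the matrix with entries $\frac12(g(t_i)+g(t_l)-g(|t_i-t_l|))$. Proposition 3, with its cutoff sent to infinity, shows that
$$h\big(\mathcal N(0,\Sigma[\gamma_*]+I),\,\mathcal N(0,\Sigma[\gamma_1]+I)\big)\to0 . \tag{10}$$
The second law is that of the data under $(H+\varepsilon,\sigma)$.

7.2. *The noise.* Put $\phi(t)=1-\chi(mt/2)$ and
$$K_i(t)=\tfrac12\big[r(t_i)\phi(t)-r((t-t_i)_+)\big].$$
Since $r$ vanishes beyond $1/m$ and $\phi$ vanishes before $1/m$, we have $K_i(t)=0$ for $t\le t_i$. We construct standard normal noise with $\mathbb E[X_t\xi_i]=K_i(t)$.

For $x\in\mathbb R^{n+1}$, let $f=\sum_ix_iK_i$. Then $f(0)=0$, and $f'$ is absolutely continuous because $r(0)=r'(0)=0$. At most $n/m+1$ of the numbers $r(t_i)$ are nonzero. At each $t$, the same is true of the derivatives of the functions $r((t-t_i)_+)$. The Cauchy–Schwarz inequality, (9) and $\|\phi^{(p)}\|^2\le Cm^{2p-1}$ give
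$$\|f^{(p)}\|^2\le C(n/m)\lambda^2m^{2p-4H-1}|x|^2,\qquad p=1,2 .$$

Expanding $f(t)-f(1)t$ in a sine series, write $f=\sum_{k\ge0}y_k\varphi_k$. Then
$$y_0^2+\sum_kk^2y_k^2\le C\|f'\|^2,\qquad\sum_kk^4y_k^2\le C\|f''\|^2 .$$
Let $s$ be the sequence (6) for $(H,\sigma)$. As $k^{2H+1}\le m^{2H-1}k^2+m^{2H-3}k^4$, we obtain
$$\sum_{k\ge0}(y_k/s_k)^2\le C(n/m)\lambda^2m^{-2H}|x|^2=C\lambda^2m^{1/2}|x|^2 .$$
So the linear map $T:x\mapsto(y_k/s_k)_{k\ge0}$ has norm less than one for large $n$.

Take $X=X^s$, $Z=(Z_k)_{k\ge0}$ and
$$\xi=T^{*}Z+(I-T^{*}T)^{1/2}\zeta,$$
where $\zeta$ is an independent standard normal vector in $\mathbb R^{n+1}$ and the series defining $T^*Z$ converges in mean square. Then $(X,\xi)$ is Gaussian, $\xi$ has covariance $I$, and $\mathbb E[X_t\xi_i]=K_i(t)$. Thus $\xi_i$ is independent of the pair formed by $(X_t)_{t\le t_i}$ and $(\xi_l)_{l<i}$. Assumption A holds when $\mathcal F^n_t$ is generated by $X$ up to time $t$ and by the $\xi_l$ with $t_{l+1}\le t$.

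7.3. *The law of the data.* Under $(H,\sigma)$, the data are centered Gaussian with covariance
$$\Sigma[\gamma_0]+I+\big(K_i(t_l)+K_l(t_i)\big)_{i,l}=\Sigma[\gamma_*]+I+E,$$
where
$$E_{il}=\tfrac12r(t_i)(\phi(t_l)-1)+\tfrac12r(t_l)(\phi(t_i)-1).$$
The entries of $E$ vanish unless $t_i,t_l\le2/m$. By (9), its Frobenius norm satisfies
$$\|E\|_F\le C(n/m)\lambda m^{-2H}=C\lambda m^{1/2}\to0 .$$
Since $V:=\Sigma[\gamma_*]+I\ge I$, the eigenvalues $\mu_i$ of $V^{-1/2}EV^{-1/2}$ satisfy $\sum_i\mu_i^2\le\|E\|_F^2$. Diagonalizing and applying (5),
$$h^2\big(\mathcal N(0,V+E),\mathcal N(0,V)\big)\le\tfrac18\sum_i\log^2(1+\mu_i)\to0 .$$
Together with (10), this completes the proof. □
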